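# A short proof of global convergence for the nonmonotone modified BFGS method in non-convex minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xiao, Sun and Wang studied the modified BFGS method of Li and Fukushima under a nonmonotone Armijo line search. Their theorem states that $\liminf_k\|\nabla f(x_k)\|=0$ if $f$ is continuously differentiable, its initial level set is bounded, and its gradient is Lipschitz continuous on that set. We give a short, self-contained proof under the same assumptions. It rests on one inequality: at every iteration, the Byrd–Nocedal potential increases by at most a constant plus the logarithm of the nonmonotone decrease in $f$. No "good" iterations have to be selected or counted.

*Keywords:* Non-convex minimization; BFGS method; Nonmonotone line search; Potential function; Global convergence

## 1. Introduction

Consider the problem

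$$\min_{x\in\mathbf R^n} f(x), \tag{1.1}$$

where $f:\mathbf R^n\to\mathbf R$ has a continuous gradient $g$. Write $f_k=f(x_k)$ and $g_k=g(x_k)$. A line search quasi-Newton method takes the steps

$$x_{k+1}=x_k+\alpha_kd_k,\qquad B_kd_k=-g_k, \tag{1.2}$$

with $\alpha_k>0$ and $B_k$ symmetric positive definite. In the BFGS method, $B_{k+1}$ is a rank-two correction of $B_k$ built from $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$.

For convex $f$, the convergence theory goes back to Powell's trace and determinant estimates (see [11], and also [2]). Byrd and Nocedal (see [1]) combined the two quantities into the potential

$$\psi(B)=\operatorname{tr}B-\ln\det B. \tag{1.3}$$

Under suitable bounds on the pairs $(s_k,y_k)$, they deduced that any prescribed fraction $p<1$ of the iterations is *good*, meaning that $d_k$ is uniformly comparable to $-g_k$ in angle and length. For non-convex $f$ the standard method can fail (see [3,10]). Li and Fukushima (see [8]) restored convergence by modifying $y_k$.

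The nonmonotone line search of Grippo, Lampariello and Lucidi (see [5]) compares a trial value with the largest of several recent function values. Nonmonotone BFGS methods were analyzed for convex functions in [6,9], and for non-convex functions with a modified Armijo rule in [13]. Xiao, Sun and Wang (see [12, Theorem 3.1]) treated non-convex functions with the original rule of [5]. Their argument uses seven lemmas, of which one is the good-iteration theorem of [1] and two others are stated without proof. The difficulty is that the line search directly controls only one iteration in each window of consecutive iterations, and that iteration need not be good.

In this paper, we prove the theorem of [12] without distinguishing good iterations from bad ones. Let $\Delta_k$ be the amount by which $f_{k+1}$ lies below the largest of the preceding $M_0+1$ function values, where $M_0$ is the memory of the line search. If the gradients stay away from zero, we show that

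$$\psi(B_{k+1})-\psi(B_k)\le C+\ln\Delta_k\qquad\text{for every }k. \tag{1.4}$$

The product of the $\Delta_k$ over a window tends to zero. Hence $\psi(B_k)$ eventually becomes negative, which is impossible.

The ingredients are classical. The potential and its update identity come from [1], and the monotonicity of the recent maximum comes from [5]. To our knowledge, playing a product bound against the smallest decrease in each window goes back to the convex analyses [6,9]. Summing the potential over all iterations to bound a product is also the method of Jin, Jiang and Mokhtari (see [7]) and of Ding, Jin, Yang and Zhou (see [4]). Those two works concern convex functions and monotone searches with the Wolfe curvature condition. Our contribution is the estimate (1.4) for backtracking alone, and the short proof that it gives.

Section 2 recalls the algorithm, Section 3 contains the proof, and Section 4 compares it with earlier arguments. The algorithm is unchanged, so we refer to [12] for numerical experiments. All vector norms are Euclidean.

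## 2. Algorithm

The modification of [8], in the form used in [12], replaces $y_k$ by

$$y_k^*=y_k+t_ks_k,\qquad t_k=\bar C\|g_k\|^{\mu}+\max\Big\{-\frac{s_k^Ty_k}{\|s_k\|^2},\,0\Big\}, \tag{2.1}$$

where $\bar C>0$. In [12] the exponent is negative in the definition of $t_k$ and positive in the later estimates. We allow any real $\mu$, which covers both readings. From (2.1),

$$s_k^Ty_k^*\ge\bar C\|g_k\|^\mu\|s_k\|^2. \tag{2.2}$$

The matrix update is

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_k^*(y_k^*)^T}{s_k^Ty_k^*}. \tag{2.3}$$

Fix $\delta,\rho\in(0,1)$ and an integer $M_0\ge0$. The line search of [5] accepts a trial step $\alpha$ when

$$f(x_k+\alpha d_k)\le\max_{0\le j\le m(k)}f_{k-j}+\delta\alpha g_k^Td_k. \tag{2.4}$$

Here the integers $m(k)$ satisfy $m(0)=0$ and $0\le m(k)\le\min\{m(k-1)+1,M_0\}$. We use only the consequence $0\le m(k)\le\min\{k,M_0\}$.

**Algorithm 2.1** (see [12]).

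**Step 0.** Take $x_0\in\mathbf R^n$, a symmetric positive definite $B_0$, and $k=0$.

**Step 1.** Terminate if $g_k=0$.

**Step 2.** Compute $d_k=-B_k^{-1}g_k$.

**Step 3.** Let $\alpha_k$ be the first of $1,\rho,\rho^2,\dots$ that satisfies (2.4).

**Step 4.** Form $x_{k+1}$ by (1.2) and $B_{k+1}$ by (2.3). Increase $k$ by one and return to Step 1.

The algorithm is well defined. If $B_k$ is positive definite and $g_k\ne0$, then $g_k^Td_k<0$, so (2.4) holds for all small $\alpha>0$, and $s_k\neq0$. By the Cauchy–Schwarz inequality, the first two terms of (2.3) form a positive semidefinite matrix whose kernel is spanned by $s_k$. By (2.2), the last term is positive semidefinite and is positive on $s_k$. Thus $B_{k+1}$ is positive definite.

## 3. Convergence analysis

We work under the two assumptions of [12].

**Assumption 3.1.** *The set $\mathcal L_0=\{x: f(x)\le f_0\}$ is bounded.*

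**Assumption 3.2.** *For some $L>0$,*

$$\|g(x)-g(y)\|\le L\|x-y\|\qquad\text{for all }x,y\in\mathcal L_0. \tag{3.1}$$

The set $\mathcal L_0$ is compact, but it need not be convex, and we apply (3.1) only to points that lie in it. If the algorithm terminates, it has found a stationary point. We therefore suppose that $g_k\ne0$ for all $k$.

Put

$$F_k=\max_{0\le j\le\min\{k,M_0\}}f_{k-j},\qquad \Delta_k=F_k-f_{k+1}.$$

Condition (2.4) gives

$$\Delta_k\ge-\delta\alpha_kg_k^Td_k>0. \tag{3.2}$$

**Lemma 3.1.** *All iterates lie in $\mathcal L_0$, and $\Delta_k\Delta_{k+1}\cdots\Delta_{k+M_0}\to0$ as $k\to\infty$.*

**Proof.** By (3.2), $F_{k+1}\le\max\{F_k,f_{k+1}\}=F_k$. Hence $f_k\le F_k\le f_0$, so $x_k\in\mathcal L_0$. It follows that $\{F_k\}$ converges and that every $\Delta_k$ is at most $D=f_0-\min_{\mathcal L_0}f$.

By definition, $F_{k+M_0+1}=f_{j+1}$ for some $j\in\{k,\dots,k+M_0\}$. For this index, $\Delta_j=F_j-f_{j+1}\le F_k-F_{k+M_0+1}$. Therefore

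$$0<\Delta_k\cdots\Delta_{k+M_0}\le D^{M_0}\,(F_k-F_{k+M_0+1})\to0.\qquad\square$$

The next two lemmas are standard, and we include their proofs for completeness. They involve the positive quotients

$$q_k=\frac{s_k^TB_ks_k}{\|s_k\|^2}=\frac{-g_k^Td_k}{\|d_k\|^2},\qquad r_k=\frac{\|B_ks_k\|^2}{s_k^TB_ks_k}=\frac{\|g_k\|^2}{-g_k^Td_k}. \tag{3.3}$$

**Lemma 3.2.** *Let $K=L/(\rho(1-\delta))$. Then $\alpha_k\ge q_k/(K+r_k)$ for every $k$.*

**Proof.** The Cauchy–Schwarz inequality gives $q_k\le r_k$, which settles the case $\alpha_k=1$.

If $\alpha_k<1$, the trial step $\alpha_k/\rho$ was rejected. So the function $\varphi(t)=f(x_k+td_k)-\delta t\,g_k^Td_k$ satisfies $\varphi(\alpha_k/\rho)>\varphi(0)$. Since also $\varphi'(0)<0$, its minimum over $[0,\alpha_k/\rho]$ is attained at an interior point $\tau$. From $\varphi(\tau)\le\varphi(0)$ we get $x_k+\tau d_k\in\mathcal L_0$. Now $\varphi'(\tau)=0$ and (3.1) yield

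$$-(1-\delta)g_k^Td_k=\big(g(x_k+\tau d_k)-g_k\big)^Td_k\le L\,\frac{\alpha_k}{\rho}\,\|d_k\|^2,$$

that is, $\alpha_k\ge q_k/K$. $\square$

**Lemma 3.3** (see [1]). *For every $k$, we have $\psi(B_k)>0$ and*

$$\psi(B_{k+1})-\psi(B_k)=\left[\frac{\|y_k^*\|^2}{s_k^Ty_k^*}-\ln\frac{s_k^Ty_k^*}{\|s_k\|^2}\right]+\ln q_k-r_k. \tag{3.4}$$

**Proof.** Each eigenvalue $\lambda$ of $B_k$ contributes $\lambda-\ln\lambda>0$ to $\psi(B_k)$.

Write $B,s,y$ for $B_k,s_k,y_k^*$. By (2.3), the trace changes by $\|y\|^2/(s^Ty)-r_k$. Moreover, $B_{k+1}=B(I+UV^T)$ with the $n\times2$ matrices $U=[-s,\ B^{-1}y]$ and $V=[Bs/(s^TBs),\ y/(s^Ty)]$. Hence

$$\frac{\det B_{k+1}}{\det B}=\det(I_2+V^TU)=\det\begin{pmatrix}0& s^Ty/(s^TBs)\\ -1&1+y^TB^{-1}y/(s^Ty)\end{pmatrix}=\frac{s^Ty}{q_k\|s\|^2}.$$

Substitution in (1.3) gives (3.4). $\square$

We can now prove the theorem of Xiao, Sun and Wang.

**Theorem 3.1.** *Let $f$ be continuously differentiable and satisfy Assumptions 3.1 and 3.2. Then Algorithm 2.1 either terminates at a stationary point or generates an infinite sequence with*

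$$\liminf_{k\to\infty}\|g_k\|=0.$$

**Proof.** Otherwise there is an $\epsilon>0$ with $\|g_k\|\ge\epsilon$ for all $k$. Since $g$ is bounded on $\mathcal L_0$, the numbers $\bar C\|g_k\|^\mu$ lie in some interval $[a,b]\subset(0,\infty)$. By (2.1), (2.2) and (3.1),

$$s_k^Ty_k^*\ge a\|s_k\|^2,\qquad\|y_k^*\|\le(2L+b)\|s_k\|.$$

So the bracket in (3.4) is at most the constant $(2L+b)^2/a-\ln a$.

Next, (3.2), (3.3) and Lemma 3.2 give

$$\Delta_k\ \ge\ \delta\epsilon^2\,\frac{\alpha_k}{r_k}\ \ge\ \delta\epsilon^2\,\frac{q_k}{r_k(K+r_k)}\ \ge\ \frac{\delta\epsilon^2}{K+2}\,q_ke^{-r_k}, \tag{3.5}$$

where the last step uses $r\le e^r$ and $r^2\le2e^r$ for $r>0$. The logarithm of $q_ke^{-r_k}$ is exactly the part of (3.4) outside the bracket. Thus, for a constant $C$ independent of $k$,

$$\psi(B_{k+1})-\psi(B_k)\le C+\ln\Delta_k.$$

Adding $M_0+1$ consecutive inequalities and using Lemma 3.1, we obtain

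$$\psi(B_{k+M_0+1})-\psi(B_k)\le(M_0+1)C+\ln(\Delta_k\cdots\Delta_{k+M_0})\to-\infty.$$

So, from some index on, $\psi(B_k)$ falls by at least $1$ over every $M_0+1$ iterations. This contradicts $\psi(B_k)>0$. $\square$

## 4. Conclusions

We have proved the global convergence theorem of [12] under its original assumptions, for every memory $M_0$, every admissible sequence $m(k)$ and every real exponent $\mu$. The proof quotes no result from the quasi-Newton literature.

The argument in [12] uses the good-iteration theorem with the fraction $1/2$, a separate trace estimate, a lower bound on the product of the step lengths, a summability lemma for window minima, and two applications of the arithmetic–geometric mean inequality. Its last step applies the step length bounds along the indices where the window minima occur, although those bounds are stated only for good indices or for products over all indices. The present proof needs no such transfer between index sets.

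The shortest alternative we know applies [1, Theorem 2.1] with a fraction $p>M_0/(M_0+1)$. That route also needs the monotonicity of $F_k$, the backtracking bound, the identity (3.4) and the bounds on $y_k^*$. It must then:

1. rank the iterations by their contributions to $\psi$ and select the best fraction;
2. extract uniform angle and length bounds for the selected directions;
3. show by counting that infinitely many windows contain only selected iterations, so that each of them lowers $F_k$ by a fixed amount.

Here these three stages are replaced by the single line (3.5) and the one-line product bound in Lemma 3.1, both of which hold for every $k$.
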